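# Uncertainty Relations for Incommensurate Shift-Invariant Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many independent linear relations can hold between shift-invariant spaces with different shift parameters. Commensurate parameters allow either none or infinitely many. We show that incommensurate parameters allow only finitely many if the generators are causal or decay exponentially. The number is less than twice the number of incommensurate pairs of generators, regardless of coherence and sparsity. In two cases we find the exact maximum: it is $n(n-1)/2$ for $n$ pairwise incommensurate generators, and $n_1n_2$ for two spaces with $n_1$ and $n_2$ generators. We also determine exactly how much decay is needed for finiteness.

## I. Introduction

Uncertainty relations limit the extent to which a signal can have two different representations. Eldar [1] proved one for two orthonormal generator sets of a shift-invariant space. Pope and Bölcskei [2] derived it from a general Hilbert space result, and remarked that their version also covers different shift parameters. These relations bound the number of active generators in terms of coherence. They do not say how many signals have two representations.

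We show that this number is governed by the arithmetic of the shift parameters. Specifically, we obtain (i) a general bound on the number of relations, (ii) the optimal bound for pairwise incommensurate parameters, (iii) a tight, coherence-free uncertainty relation for two spaces, and (iv) uniqueness guarantees for signal separation without sparsity.

The structure theory of shift-invariant spaces [3] and the results on additional invariance [4], [5] concern one lattice or nested groups of shifts. We know of no earlier dimension bound for the incommensurate setting.

Our main tool moves the problem from the frequency axis to a torus, where it becomes a functional equation of the kind studied in web geometry [6], [7]. The classical bounds there rest on differentiation, whereas our unknowns and coefficients are merely measurable. Theorems 1 and 2 are proved in the Appendix.

*Notation.* We write $\mathbb T=\mathbb R/\mathbb Z$ and $\hat\phi(\xi)=\int\phi(t)e^{-2\pi \mathrm i\xi t}dt$. For $v\in\ell_2(\mathbb Z)$, we set $\hat v(x)=\sum_m v_me^{-2\pi \mathrm imx}$. The superscripts $T$ and $H$ denote transpose and adjoint, and $\|\cdot\|_F$ is the Frobenius norm. For a set, $|\cdot|$ is its cardinality or measure. Two positive numbers are *commensurate* if their ratio is rational.

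## II. Signal and Sampling Model

Take non-zero generators $\phi_1,\dots,\phi_n\in L_2(\mathbb R)$ with shift parameters $T_1,\dots,T_n>0$. Following [2, Sec. VI-A], define the sampling operator $\Phi\colon\ell_2^n\to L_2(\mathbb R)$ by
$$\Phi(v)=\sum_{i=1}^n\sum_{m\in\mathbb Z}v^{(i)}_m\,\phi_i(\cdot-mT_i).$$
We assume that $\Phi$ is bounded. The Fourier transform of $\Phi(v)$ is $\sum_i\hat\phi_i(\xi)\hat v^{(i)}(T_i\xi)$.

Partition the indices into classes $\mathcal I_1,\dots,\mathcal I_r$ of commensurate shift parameters, and assume $r\ge2$. Let $n_k=|\mathcal I_k|$, and let $\Phi_k$ be the restriction of $\Phi$ to class $k$. The number of incommensurate pairs is
$$C=\sum_{k<l}n_kn_l .$$

The group $\Gamma=\sum_iT_i\mathbb Z$ has a basis, which we collect in a vector $\gamma\in\mathbb R^q$, $q\ge2$. Define $\Delta_k>0$ by $\Gamma\cap\mathbb QT_i=\Delta_k\mathbb Z$ for $i\in\mathcal I_k$, and write $\Delta_k=\langle\mathbf m_k,\gamma\rangle$. The vectors $\mathbf m_k\in\mathbb Z^q$ are primitive, are pairwise non-parallel, and span $\mathbb R^q$.

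## III. Definitions of Defect and Quasi-Analyticity

Each $\ker(\Phi_k)$ is invariant under a shift, so it is trivial or infinite-dimensional. We count the relations between different classes.

**Definition 1 (Defect).**
$$\operatorname{def}(\Phi)=\dim\Big\{(z_1,\dots,z_r):z_k\in\operatorname{ran}(\Phi_k),\ \sum_kz_k=0\Big\}.$$

If every $\Phi_k$ is injective, then $\operatorname{def}(\Phi)=\dim\ker(\Phi)$.

**Definition 2 (Quasi-analytic generators).** A set of generators is *quasi-analytic* if every determinant $\det[\hat\phi_{i_\mu}(\xi+\xi_\nu)]_{\mu,\nu}$, of any size and with any real $\xi_\nu$, is either zero for a.e. $\xi$ or non-zero for a.e. $\xi$.

For a single generator, this only means that $\hat\phi\ne0$ a.e. The property is preserved by passing to a subset and by a common delay. We call $w\colon[0,\infty)\to[0,\infty)$ a *weight* if it is concave and non-decreasing with $w(0)=0$.

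**Proposition 1.** *A set of generators is quasi-analytic if*

*(a) they are causal, i.e., vanish on some half-line $(-\infty,t_0)$, or*

*(b) they satisfy $\int|\phi_i(t)|e^{w(|t|)}dt<\infty$ for a weight with $\int_1^\infty w(t)t^{-2}dt=\infty$.*

*Proof.* In case (a), the determinants are boundary values of functions of bounded type in a half-plane. Such a function vanishes identically if its boundary values vanish on a set of positive measure.

In case (b), $w$ is subadditive, so each determinant is the Fourier transform of some $f$ with $\int|f(t)|e^{w(|t|)}dt<\infty$. Beurling's theorem [8, Ch. VII] states that $f\in L_1$ is zero if $\hat f$ vanishes on a set of positive measure and $\int_1^\infty x^{-2}\log\big(\int_x^\infty|f|\big)dx=-\infty$. ∎

Quasi-analyticity enters only through the following version of the standard fiber description [3].

**Lemma 1.** *Let class $k$ be quasi-analytic. There are $d_k\le n_k$, a set $J_k$ of $d_k$ integers, and a vector $\mathbf b_k$ consisting of $d_k$ of the functions $\hat\phi_i$, $i\in\mathcal I_k$, such that*

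*(i) $\{\mathbf b_k(\xi+j/\Delta_k)\}_{j\in J_k}$ is a basis of $\mathbb C^{d_k}$ for a.e. $\xi$;*

*(ii) every $z\in\operatorname{ran}(\Phi_k)$ satisfies $\hat z(\xi)=\mathbf b_k(\xi)^Ta(\Delta_k\xi)$ for an a.e. unique Borel function $a\colon\mathbb T\to\mathbb C^{d_k}$.*

*Proof.* In the matrix $[\hat\phi_i(\xi+j/\Delta_k)]_{i\in\mathcal I_k,\,j\in\mathbb Z}$, choose a largest minor that is not a.e. zero. Its rows define $\mathbf b_k$ and its columns define $J_k$. It is non-zero a.e., which gives (i). Every row is then a unique combination of the chosen rows. By uniqueness, the coefficients are $1/\Delta_k$-periodic in $\xi$. So are the functions $\hat v^{(i)}(T_i\xi)$, and (ii) follows. ∎

## IV. Dimension Bounds

We start with the general case.

**Theorem 1.** *If every class is quasi-analytic, then*
$$\operatorname{def}(\Phi)\le2\,(1-1/r)\,C. \tag{1}$$

When no two parameters are commensurate, the factor in front of $C$ can be removed. Let $H(j)$ be the dimension of the span of the polynomials $u\mapsto\langle\mathbf m_k,u\rangle^j$, $k=1,\dots,r$, on $\mathbb R^q$.

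**Theorem 2 (Kernel uncertainty relation).** *Let $T_1,\dots,T_n$ be pairwise incommensurate, and let $\hat\phi_i\neq0$ a.e. for all $i$. Then*
$$\dim\ker(\Phi)\le\sum_{j\ge0}\big(n-H(j)\big)\le\frac{n(n-1)}2. \tag{2}$$
*In particular, if $D$ linearly independent signals in $\ker(\Phi)$ use only the generators in a set $\mathcal S$, then $|\mathcal S|(|\mathcal S|-1)\ge2D$.*

## V. Discussion of Dimension Bounds

### A. Tightness

We show that for *every* choice of shift parameters with $q=2$, there are compactly supported generators such that each $\Phi_k$ is an isometry and $\dim\ker(\Phi)\ge C$.

Write $T_i=\langle\mathbf t_i,\gamma\rangle$ with $\mathbf t_i\in\mathbb Z^2$. Choose $\mathbf p_i\in\mathbb Q^2$ so that the lines $\mathbf p_i+\mathbb R\mathbf t_i$ are distinct and no three are concurrent. They have exactly $C$ crossings. After multiplying all $\mathbf p_i$ by a suitable integer, the $\mathbf p_i$ are integer vectors, and every crossing on line $i$ lies in $\mathbf p_i+\mathbb Z\mathbf t_i$.

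Set $\phi_i=\psi(\cdot-\langle\mathbf p_i,\gamma\rangle)$, where $\psi$ is a unit-norm rectangular pulse. Within a class, the pulse positions are distinct and form a discrete periodic set. Hence $\Phi_k$ is an isometry if $\psi$ is short enough. Each crossing gives a pulse shared by two generators, and the resulting $C$ kernel elements have disjoint supports.

Thus the bound $n(n-1)/2$ in (2) is optimal, and (1) is optimal for $r=2$. For $2<r<n$, the largest defect over all parameters with given class sizes lies between $C$ and $2(1-1/r)C$. We have not determined its exact value.

For rationally independent $T_i$, we have $H(j)=n$ for all $j\ge1$, so (2) gives $n-1$. Identical generators attain this value.

### B. Relations that do not come from pairs

The example above suggests that (2) simply adds up pairwise intersections. This is not so. Let $T_1/T_2$ be irrational and $T_3=T_1+T_2$. Put $x=e^{-2\pi \mathrm iT_1\xi}$, $y=e^{-2\pi \mathrm iT_2\xi}$, $z=1/(xy)$, and
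$$\hat\phi_1=(y-z)\hat\psi,\qquad\hat\phi_2=(z-x)\hat\psi,\qquad\hat\phi_3=(x-y)\hat\psi .$$
Using $xyz=1$, one checks that
$$(y-z)f(x)+(z-x)f(y)+(x-y)f(z)=0$$
for all $f(t)\in\operatorname{span}\{1,\ t,\ t^2-1/t\}$. This is the collinearity law of a nodal cubic. By (2), these solutions exhaust the kernel. The kernel therefore has the maximal dimension $3$, although every non-zero element uses all three generators.

### C. Decay of the generators

The condition in Proposition 1(b) is the exact threshold for finiteness. Let $w$ be a weight with $\int_1^\infty w(t)t^{-2}dt<\infty$, and let $0<b<\min_i1/(2T_i)$. By Ingham's theorem [9], there is a function $\psi$, band-limited to $[-b,b]$, with $\psi(0)=1$ and $\psi(t)=O(e^{-w(|t|)-\sqrt{|t|}})$.

The generators $\phi_i(t)=\psi(t)\sin(\pi t/T_i)/(\pi t)$ satisfy $\int|\phi_i(t)|e^{w(|t|)}dt<\infty$. The shifts of each form a Riesz sequence, since $\sum_j\hat\phi_i(\xi+j/T_i)=1$ with at most two non-zero terms. Their span contains every signal band-limited to $|\xi|\le1/(2T_i)-b$. Hence $\operatorname{def}(\Phi)=\infty$.

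### D. Relation to further results

The count in (2) is the one behind the Bol and Chern bounds on the rank of a smooth web [6], [7], with an additional term in degree zero. The new point is that it survives for measurable data. The last step of its proof is a Steinhaus-type argument, as used in the regularity theory of functional equations [10].

The scaling step in the proof of Theorem 1 adapts the design-matrix method of [11], [12]. Rigidity under two incommensurate shifts is also known for difference equations with rational coefficients [13], but no algebraic structure is assumed here.

## VI. Uncertainty Relations and Signal Separation

### A. Two shift-invariant spaces

Let $\mathfrak S_\phi$ and $\mathfrak S_\theta$ be the ranges of two sampling operators, with $n_1$ and $n_2$ generators and shift parameters $T_1$ and $T_2$, respectively. Write $\mathfrak S_\theta^\tau$ for $\mathfrak S_\theta$ delayed by $\tau$. Here (1) holds even for the total over all delays.

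**Theorem 3 (Uncertainty relation).** *Let $T_1/T_2$ be irrational and let each of the two generator sets be quasi-analytic. Then*
$$\sum_{\tau\in\mathbb R/(T_1\mathbb Z+T_2\mathbb Z)}\dim\big(\mathfrak S_\phi\cap\mathfrak S_\theta^\tau\big)\le n_1n_2 .$$

*Proof.* Take $z_\nu\in\mathfrak S_\phi\cap\mathfrak S_\theta^{\tau_\nu}$, $\nu=1,\dots,D$. Assume that any two delays are equal or incongruent, and that the $z_\nu$ sharing a delay are linearly independent. Put $Z=(\hat z_1,\dots,\hat z_D)^T$, $W=\operatorname{diag}(e^{2\pi \mathrm i\tau_\nu/T_2})$, and
$$Z_{jl}=W^lZ(\xi_{jl}),\qquad \xi_{jl}=\xi+j/T_1+l/T_2,\qquad j,l\in\mathbb Z.$$
By Lemma 1(ii), $Z_{jl}$ is the image of $\mathbf b_1(\xi_{jl})$ under a linear map independent of $j$. It is also the image of $\mathbf b_2(\xi_{jl})$ under a linear map independent of $l$, because $W^l$ cancels the $l$-dependent phase of the delays. By Lemma 1(i), the span of all $Z_{jl}$ is generated by those with $(j,l)\in J_1\times J_2$. The orthogonal projection $P(\xi)$ onto this span therefore has rank at most $n_1n_2$.

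We have $P(\xi+1/T_1)=P(\xi)$ and $P(\xi+1/T_2)=W^{-1}P(\xi)W$. The $m$th Fourier coefficient of $P_{\mu\nu}$ thus vanishes unless $\tau_\nu-\tau_\mu-mT_1\in T_2\mathbb Z$. This forces $\tau_\mu=\tau_\nu$ and $m=0$. So $P$ is constant and block-diagonal with respect to the delays. Since $(I-P)Z=0$ a.e., linear independence gives $P=I$, and hence $D\le n_1n_2$. ∎

Suppose that $D\geq1$ linearly independent signals can be represented both with the generators in $\mathcal U$ and with those in $\mathcal V$. For orthonormal generator sets with mutual coherence $\mu$, [2, Th. 5] gives $|\mathcal U||\mathcal V|\ge\mu^{-2}$. Theorem 3 strengthens this to
$$|\mathcal U||\mathcal V|\ge\max\{\mu^{-2},D\}.$$
In the example of Section V-A, $\mu=1$ and $D=n_1n_2$.

Theorem 3 also shows that the spaces intersect trivially for all but $n_1n_2$ classes of delays. Coherence cannot detect the exceptional classes. As a function of $\tau$, it is lower semicontinuous and invariant under a dense group, hence constant.

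### B. Signal separation

**Corollary 1.** *Let every class be quasi-analytic and every $\Phi_k$ injective.*

*(a) There is a fixed set of fewer than $2C$ coefficient positions such that every $v\in\ell_2^n$ is determined by $\Phi(v)$ and its values at these positions.*

*(b) Let $\Phi_\tau$ be obtained by delaying class $k$ by $\tau_k$. Then $\Phi_\tau$ is injective for a.e. $\tau\in\mathbb R^r$.*

*Proof.* For (a), choose coordinate functionals that form a basis of the dual of $\ker(\Phi)$.

For (b), we use an averaging argument from the theory of ergodic operators [14]. The projection onto $\ker(\Phi_\tau)$ is the strong limit of $(I+t\Phi_\tau^H\Phi_\tau)^{-1}$ as $t\to\infty$. Its diagonal entries $p_{i,m}(\tau)\ge0$ are therefore measurable.

Let $L_k$ be a common multiple of the parameters in class $k$, and fix $i\in\mathcal I_k$. The function $p_{i,m}$ is $L_l$-periodic in $\tau_l$ for $l\ne k$, and is unchanged by a common delay. Its mean $\bar p_{i,m}$ over these $\tau_l$ is thus independent of $\tau_k$. Adding $L_k$ to $\tau_k$ amounts to adding $L_k/T_i$ to $m$, so $\bar p_{i,m}$ is periodic in $m$. Theorem 1 gives $\sum_m\bar p_{i,m}<\infty$, hence $\bar p_{i,m}=0$. ∎

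These statements concern uniqueness, not stability. Indeed, let $0\ne v\in\ker(\Phi)$, and let $t\to\infty$ so that its distance to every $T_i\mathbb Z$ tends to zero. Shifting each $v^{(i)}$ by the integer nearest to $t/T_i$ gives weakly null vectors of fixed norm whose images tend to zero. So if the kernel is non-trivial, no finite set of known coefficients makes recovery stable.

## Appendix

### A. Passage to the torus

Define $\pi_k\colon\mathbb T^q\to\mathbb T$ by $\pi_kg=\langle\mathbf m_k,g\rangle$, so that $\pi_k(\xi\gamma)=\Delta_k\xi$. For $F$ on $\mathbb T^q$, put $\operatorname{Av}_RF=R^{-1}\int_0^RF(\xi\gamma)\,d\xi$. As $R\to\infty$, we have $\operatorname{Av}_RF\to\int F$ in two cases: for continuous $F$, by the Kronecker–Weyl theorem, and for bounded Borel functions of a single $\pi_kg$, by periodicity.

We need to transfer conditions that are neither open nor closed. A set is *constructible* if it is a finite Boolean combination of complex algebraic sets.

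**Lemma 2.** *Let $f_1,\dots,f_r$ be vector-valued Borel functions on $\mathbb T$, let $Y$ be constructible, and let*
$$Z=\{g\in\mathbb T^q:(f_1(\pi_1g),\dots,f_r(\pi_rg))\in Y\}.$$
*Then $\operatorname{Av}_R(\psi1_Z)\to\int\psi1_Z$ for every continuous $\psi$.*

*Proof.* We use induction on the number $r$ of functions, the case $r=0$ being clear. By inclusion–exclusion and linearity, we may assume that $Y$ is algebraic and $0\le\psi\le1$.

By Lusin's theorem, each $f_k$ is continuous on a compact set $K_k$ with $|K_k|>1-\epsilon$. Since $Z\cap\bigcap_k\pi_k^{-1}K_k$ is closed, $\limsup\operatorname{Av}_R(\psi1_Z)\le\int\psi1_Z+r\epsilon$.

For the lower bound, replace $f_r$ by a vector of $d$ monomials in its entries, so that
$$Z=\{g:U(g)f_r(\pi_rg)=0\},$$
where the matrix $U(g)$ is polynomial in $f_k(\pi_kg)$, $k<r$. For $h\in(\ker\pi_r)^N$, let $Z_h$ be the set of $g$ such that the rows of $U(g)$ lie in the span of the rows of those $U(g+h_j)$ with $g+h_j\in Z$. Then $Z_h\subset Z$.

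For uniformly random $g$ and $h$, the points $g,g+h_1,\dots,g+h_N$ are exchangeable. Among those lying in $Z$, at most $d$ can have a row outside the span of the rows of the others. Therefore $\mathbb E_h|Z\setminus Z_h|\le d/(N+1)$.

For $S\subset\{1,\dots,N\}$, let $B_{S,h}$ be the set where the rows of $U(g)$ lie in the span of the rows of $U(g+h_j)$, $j\in S$. The induction hypothesis applies to $B_{S,h}$, and
$$1_{Z_h}(g)=\sum_S1_{B_{S,h}}(g)\prod_{j\in S}1_Z(g+h_j)\prod_{j\notin S}\big(1-1_Z(g+h_j)\big).$$
On the right, replace $1_Z$ by a continuous $\chi\colon\mathbb T^q\to[0,1]$ with $\|\chi-1_Z\|_1\le\epsilon$, and call the result $F_h$. By induction, $\operatorname{Av}_R(\psi F_h)\to\int\psi F_h$ for every $h$.

Moreover, $|F_h-1_{Z_h}|(g)\le\sum_j|\chi-1_Z|(g+h_j)$. The mean of this bound over $h$ is a function of $\pi_rg$ with integral at most $N\epsilon$. Dominated convergence now gives
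$$\liminf_{R\to\infty}\operatorname{Av}_R(\psi1_Z)\ge\int\psi1_Z-\frac d{N+1}-2N\epsilon .$$
Let $\epsilon\to0$ and then $N\to\infty$. ∎

Fix a finite-dimensional subspace $V$ of the space in Definition 1. It suffices to bound $\dim V$. By Lemma 1, we may regard its elements as tuples $a=(a_1,\dots,a_r)$ of Borel functions, with representatives fixed on a basis. Define
$$\mathcal N(g)=\Big\{c\in\bigoplus_k\mathbb C^{d_k}:\ \sum_kc_k^Ta_k(\pi_kg)=0\ \text{ for all }a\in V\Big\},$$
and let $\Pi(g)$ be the orthogonal projection onto $\mathcal N(g)$. Put $s_k=\gamma/\Delta_k\in\ker\pi_k$, an element of infinite order. Consider the condition

> $(\ast_k)$ There are vectors in $\mathcal N(g+js_k)$, one for each $j\in J_k$, whose $k$th components form a basis of $\mathbb C^{d_k}$.

We have $(\mathbf b_1(\xi),\dots,\mathbf b_r(\xi))\in\mathcal N(\xi\gamma)$ a.e., so $(\ast_k)$ holds at $g=\xi\gamma$ for a.e. $\xi$. Projections of constructible sets are constructible by Chevalley's theorem. Hence $(\ast_k)$ is a constructible condition on the values $a_l(\pi_lg+j\pi_ls_k)$ of the basis elements. By Lemma 2, **$(\ast_k)$ holds for a.e. $g\in\mathbb T^q$.**

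### B. Proof of Theorem 1

*Step 1: a finite grid.* Fix a small $\eta>0$. Let $p$ be a large prime, so that the $\mathbf m_k$ are pairwise independent modulo $p$. Put $X=g_0+(p^{-1}\mathbb Z/\mathbb Z)^q$, with $g_0$ uniformly random. The level sets of $\pi_k$ split $X$ into $p$ sets of size $p^{q-1}$, which we call *$k$-leaves*. For $k\ne l$, a $k$-leaf and an $l$-leaf share $p^{q-2}$ points.

Since $\mathbf m_k$ is primitive, $\ker\pi_k$ is a torus. We can thus choose $p$-torsion points $s_k'\in\ker\pi_k$ with $s'_k\to s_k$ as $p\to\infty$. For large $p$, the points $js_k'$, $j\in J_k$, are distinct.

Call $g$ *$k$-good* if $(\ast_k)$ holds with $s_k'$ in place of $s_k$. This is an open condition on the projections $\Pi(g+js_k')$, which converge in measure to $\Pi(g+js_k)$. The measure of the $k$-good points therefore tends to one. Call a $k$-leaf *good* if at most a fraction $\eta$ of its points fail to be $k$-good. For large $p$, we can choose $g_0$ such that

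1. for each $k$, at most $\eta p$ of the $k$-leaves are not good;
2. no non-zero $a\in V$ has $a_k\circ\pi_k=0$ on all good $k$-leaves for all $k$.

The first property holds with probability tending to one by Markov's inequality. For the second, let $A_k(x)$ be the evaluation map $a\mapsto a_k(x)$, divided by one plus its norm. The form $\sum_k\int A_k^HA_k$ is positive definite on $V$. Its Riemann sums over the leaves converge to it in probability. Omitting the leaves that are not good changes them by at most $r\eta$, which preserves definiteness for small $\eta$.

*Step 2: a matrix.* Let $X'$ consist of the points all of whose leaves are good. For a good $k$-leaf $\lambda$, let $S_\lambda$ be the set of $k$-good $g\in\lambda$ with $g+js_k'\in X'$ for all $j\in J_k$. Then $|S_\lambda|\ge(1-nr\eta)p^{q-1}$.

Choose $c(g)\in\mathcal N(g)$, $g\in X'$, such that $\{c_k(g+js_k')\}_{j\in J_k}$ is a basis for every good $k$-leaf $\lambda$ and every $g\in S_\lambda$. A generic choice works, since only finitely many non-zero polynomials must not vanish.

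Form the matrix with rows indexed by $X'$ and one block of columns for each good leaf. Its entry at $(g,\lambda)$ is $c_k(g)^T$ if $\lambda$ is the $k$-leaf through $g$, and zero if $g\notin\lambda$. By property 2, its nullity $D$ is at least $\dim V$.

*Step 3: scaling.* For $y\in\mathbb R^{X'}$, put
$$G_\lambda=\sum_{g\in\lambda\cap X'}e^{y(g)}\,\overline{c_k(g)}\,c_k(g)^T,$$
$$F(y)=\sum_{\lambda\text{ good}}\Big(\log\det G_\lambda-\frac1{|S_\lambda|}\sum_{g\in S_\lambda}\sum_{j\in J_k}y(g+js_k')\Big),$$
where $k$ is the direction of $\lambda$. For each $g\in S_\lambda$, keeping only the corresponding basis in $G_\lambda$ shows that $\log\det G_\lambda\ge\sum_jy(g+js'_k)+\text{const}$. So the smooth function $F$ is bounded below, and it has points with arbitrarily small gradient.

Set $u_k(g)=e^{y(g)/2}c_k(g)^TG_\lambda^{-1/2}$ and $K_k(g)=\|u_k(g)\|^2$. Then $K_k(g)$ is the derivative of $\log\det G_\lambda$ with respect to $y(g)$. For a suitable $y$, we therefore have
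$$\sum_kK_k(g)\le(1+O(\eta))\,p^{1-q}\sum_kd_k\quad(g\in X'),\qquad\sum_{g}K_k(g)\ge(1-\eta)\,p\,d_k. \tag{3}$$
The second inequality holds because $\sum_{g\in\lambda\cap X'}u_k(g)^Hu_k(g)=I$. The implied constants depend only on $n$.

*Step 4: the nullity.* The matrix $M$ with entries $u_k(g)$ also has nullity $D$. Write $M^HM=I+E$. The blocks of $E$ between leaves of the same direction vanish. The Cauchy–Schwarz inequality and (3) give
$$\|E\|_F^2\le p^{q-2}\sum_g\Big[\Big(\sum_kK_k(g)\Big)^2-\sum_kK_k(g)^2\Big]\le\Big(\sum_kd_k\Big)^2-\sum_kd_k^2+O(\eta),$$
which is at most $2C+O(\eta)$.

Let $P$ be the orthogonal projection onto $\ker(M)$, so that $D=-\operatorname{tr}(PE)$ and $\|P\|_F^2=D$. The $r$ diagonal blocks of $P$, one per direction, each have rank at most $D$, and their traces sum to $D$. Their squared Frobenius norms thus sum to at least $D/r$. Since $E$ vanishes on these blocks,
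$$D^2\le(D-D/r)\,\|E\|_F^2 .$$
Hence $\dim V\le2(1-1/r)C+O(\eta)$. Let $\eta\to0$. ∎

### C. Proof of Theorem 2

Here $r=n$, $d_k=1$, and $a_k\in L_2(\mathbb T)$. Put $e_k=\mathbf m_k/\|\mathbf m_k\|$, $\ell_k(u)=\langle e_k,u\rangle$, and $\kappa=\max_{k\ne l}|\langle e_k,e_l\rangle|<1$. Restricting to a generic plane and using a Vandermonde determinant gives $H(j)\ge\min\{n,j+1\}$. This proves the second inequality in (2).

*Step 1: constant coefficients.* Consider the bounded polytope $Q=\{u:|\ell_k(u)|\le1\text{ for all }k\}$ and the operator
$$L\colon L_2[-1,1]^n\to L_2(Q),\qquad Lf=\sum_kf_k\circ\ell_k .$$
For $|t|\le1$, the slice $Q\cap\{\ell_k=t\}$ contains a $(q-1)$-dimensional ball of radius $1-\kappa$ about $te_k$. The diagonal blocks of $L^HL$ multiply by the slice volumes, so they are invertible. The other blocks are integral operators with bounded kernels, so they are compact. Hence $\|Lf\|\ge\sigma\|f\|$ on $\ker(L)^\perp$ for some $\sigma>0$.

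Suppose $Lf=0$ and fix $k$. For each $l\neq k$, differentiate, in the sense of distributions, in a direction that annihilates $\ell_l$ but not $\ell_k$. This gives $f_k^{(n-1)}=0$, so all $f_k$ are polynomials. Separating degrees yields
$$\dim\ker(L)=\sum_{j\ge0}(n-H(j)).$$

*Step 2: localization.* By the conditions $(\ast_k)$, for a.e. $g$ the space $\mathcal N(g)$ contains a vector without zero entries. Choose such a point $g_0$ that is also a Lebesgue point of $\Pi$, and such a vector $c\in\mathcal N(g_0)$. For $a\in V$ and $\epsilon>0$, put
$$f_k(t)=c_k\,a_k(\pi_kg_0+\epsilon\|\mathbf m_k\|t),\qquad\omega_k(u)=\big(\Pi(g_0+\epsilon u)c\big)_k/c_k .$$
Then $\sum_k\omega_k(u)f_k(\ell_k(u))=0$. Given $\eta>0$, choose $\epsilon$ so that the set $B=\{u\in Q:\max_k|\omega_k(u)-1|>\eta\}$ has measure at most $\eta^2$.

Let $E_k$ be the set of $t\in[-1,1]$ for which $B\cap\{\ell_k=t\}$ has $(q-1)$-volume greater than $\eta$. Then $|E_k|\le\eta$, and $E_k$ does not depend on $a$. The set $B'=B\cup\bigcup_l(Q\cap\ell_l^{-1}E_l)$ meets every slice $\{\ell_k=t\}$ with $t\notin E_k$ in volume $O(\eta)$. The implied constants depend only on the $e_k$.

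Let $\tilde f_k=f_k1_{[-1,1]\setminus E_k}$. Outside $B'$, we have $|L\tilde f|\le\eta\sum_k|\tilde f_k\circ\ell_k|$. On $B'$, we have $\int_{B'}|\tilde f_k\circ\ell_k|^2\le O(\eta)\|\tilde f_k\|^2$. Therefore
$$\|L\tilde f\|\le O(\sqrt\eta)\,\|\tilde f\| .$$
For small $\eta$, the image of the linear map $a\mapsto\tilde f$ thus meets $\ker(L)^\perp$ trivially, and has dimension at most $\dim\ker(L)$. It remains to show that this map is injective.

*Step 3: propagation of zeros.* Suppose $\tilde f=0$. By the conditions $(\ast_k)$, for a.e. $u\in\mathbb R^q$ it is impossible that exactly one of the values $f_k(\ell_k(u))$ is non-zero.

Fix $\beta>1$ with $\beta\kappa<1$, and let $|t|\le\beta$. In the hyperplane $\{\ell_k=t\}$, the ball of radius $1-\beta\kappa$ about $te_k$ satisfies $|\ell_l|\le1$ for all $l\ne k$. For small $\eta$, a subset of this ball of positive volume avoids all $\ell_l^{-1}E_l$, $l\neq k$. There, $f_l\circ\ell_l=0$ for all $l\ne k$. By Fubini's theorem, $f_k=0$ a.e. on $[-\beta,\beta]$, for every $k$.

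Repeating the argument at the scales $\beta,\beta^2,\dots$ gives $f_k=0$ a.e. on $\mathbb R$, so $a=0$. ∎
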